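# What random projections discover in polynomial models

Claude

*Autonomous unpublished manuscript*

**Abstract** Compressive distortion measures how well a predictor can be imitated from a random projection of its input. Upper bounds on it have been used to identify traits that make high dimensional problems easy, and for quadratic models the trait found was the nuclear norm. We ask which traits the distortion itself measures. For every continuous target on the unit ball of $\mathbb R^d$, and compressed predictors of any fixed degree in $k\le d/2$ variables, we determine the worst-case distortion up to constants that depend only on the degree. For a quadratic form, it is governed by the operator norm and by the $k^2$ leading singular values after subtracting a multiple of the identity. In particular, the nuclear norm can be replaced by the Schatten 4-norm, and 4 is the largest possible exponent. Every bounded polynomial of degree $p$ survives projection to order $d^{1-1/p}$ dimensions, and this is optimal. Finally, allowing arbitrary compressed predictors gains only a constant factor for quadratics. From degree three onwards it can reduce the required dimension exponentially, but no more.

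**Keywords** Random projection · Compressive distortion · Polynomial models

## 1 Introduction

A learning problem with many features can often be solved from a few random linear measurements of them. Kabán and Reeve (2024) turned this observation into a method for explaining why a problem is easy. They defined the compressive distortion of a predictor, proved risk bounds in terms of it, and bounded it in several model classes. The quantities appearing in these bounds are then interpreted as benign traits. For the quadratic model $x\mapsto x^TAx$, their Proposition 11 gives a bound of order
$$\mathrm{Tr}(\Sigma)\,\|A\|_*/\sqrt k,$$
where $\Sigma=E[XX^T]$, $\|\cdot\|_*$ is the nuclear norm, and $k$ is the projection dimension.

An upper bound, however, reflects its proof as well as the quantity being bounded. The tightness results in that work, and in Reeve and Kabán (2021), concern the risk. They do not identify the distortion of a given predictor. In this work we ask whether a random projection really discovers the nuclear norm, and what it discovers in polynomial models generally.

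The rest of this section fixes the setting and gives an example. Section 2 proves matching upper and lower bounds for every target. Section 3 evaluates them for quadratic forms and bounded polynomials, and determines how much can be lost by requiring the compressed predictor to have the same functional form as the target.

### 1.1 Problem setting

Let $B$ be the closed unit ball of $\mathbb R^d$, $d\ge2$, and write $\|f\|_\infty=\sup_B|f|$. Let $\mathcal P_q$ denote the polynomials of degree at most $q$. The random projection (RP) is a matrix $R\in\mathbb R^{k\times d}$ with independent $\mathcal N(0,1/k)$ entries. We write $G=\sqrt kR$, and $P$ for the orthogonal projector onto its row space.

For a continuous target $f:B\to\mathbb R$ and a distribution $\mu$ on $B$, put
$$D_k^q(f,\mu)=E_R\inf_{h\in\mathcal P_q}E_{X\sim\mu}|h(RX)-f(X)|,\qquad D_k^q(f)=\sup_\mu D_k^q(f,\mu).\tag{1}$$
We call $h$ a *decoder*, and $q=\infty$ means that all measurable decoders are allowed.

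The first quantity in (1) is the compressive distortion of Kabán and Reeve, applied to predictions. For an $L$-Lipschitz loss, the distortion of the loss is at most $L$ times larger, with equality for the absolute loss and noiseless labels. Since $\mu$ may be an empirical measure, upper bounds on $D_k^q$ over a class also bound its compressive complexity.

For a tensor $S$, we write $\|S\|$ for its Frobenius norm and $S[z^l]$ for its contraction with $l$ copies of $z$. A symmetric tensor is *trace-free* if contracting any two of its indices gives zero. We denote by $S^\circ$ the orthogonal projection of $S$ onto such tensors. Thus $v^\circ=v$ for vectors, and $A^\circ=A-\mathrm{Tr}(A)I/d$ for symmetric matrices.

Throughout, $\xi\sim\mathcal N(0,I_d)$. The positive constants $C,c$, and those hidden in $\asymp$, depend only on the finite degrees involved.

### 1.2 A motivating example

The nuclear norm bound comes from the decoder $y\mapsto y^TRAR^Ty$. This decoder can fail on a highly compressible target.

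**Theorem 1** (The nuclear norm can mislead) *Let $d$ be even, $A$ an orthogonal projector of rank $d/2$, $f(x)=x^TAx$, and $k\le d/2$.*

1. *For every unit vector $x$, we have $E_R|x^TR^TRAR^TRx-f(x)|\ge1$.*
2. *Nevertheless, $D_k^2(f)\asymp D_k^\infty(f)\asymp\min\{1,\sqrt d/k\}$.*

The proof is in Appendix 3. The failure comes from a bias of $\mathrm{Tr}(A)\|x\|^2/k$. A decoder can remove this bias, because $\|Rx\|$ estimates $\|x\|$. This suggests that the distortion should be expressed through trace-free tensors.

## 2 The distortion of polynomial decoders

### 2.1 An upper bound

**Definition 1** (Sensitivity) For a polynomial $u$ and a continuous $f$, let
$$\mathcal S_k(u)=\sum_{j\ge1}k^{-j/2}\sup_{x\in B}\|(\nabla^ju(x))^\circ\|,\qquad 
\mathcal K_k^q(f)=\inf_{u\in\mathcal P_q}\{\|f-u\|_\infty+\mathcal S_k(u)\}.$$

Call a seminorm $\nu$ *admissible* if $\nu(f(tU\,\cdot))\le\nu(f)$ for all $t\in[0,1]$ and all orthogonal $U$.

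**Property 2.1** *The functionals $\|\cdot\|_\infty$, $\mathcal S_k$ and $D_k^q$, $q\le\infty$, are admissible seminorms.*

For $D_k^q$, this holds because the decoders form a vector space closed under rescaling of the argument, and $RU$ has the law of $R$.

We need two lemmas, proved in Appendix 1. The first removes the dependence of the decoder on $\mu$.

**Lemma 2** *Let $q\le\infty$ and $\varepsilon>D_k^q(f)$. There is a measurable choice $R\mapsto h_R$, among finitely many polynomials of degree at most $q$, such that*
$$E_R|h_R(Rx)-f(x)|\le\varepsilon\quad\text{for all }x\in B.\tag{2}$$
*Conversely, any measurable choice of permitted decoders satisfying (2) gives $D_k^q(f)\le\varepsilon$.*

Every $u\in\mathcal P_q$ is uniquely a sum of terms $\|x\|^{2i}H_{i,m}(x)$, where $2i+m\le q$ and $H_{i,m}$ is harmonic and homogeneous of degree $m$. We call these terms the *components* of $u$.

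**Lemma 3** *If $\nu$ is admissible, every component $v$ of $u\in\mathcal P_q$ satisfies $\nu(v)\le C\nu(u)$.*

**Theorem 4** (Upper bound) *For all $k\ge1$, finite $q$ and continuous $f$,*
$$D_k^q(f)\le C\,\mathcal K_k^q(f).$$
*Moreover, if $u$ is a homogeneous polynomial of degree $p$, there are homogeneous decoders of degree $p$ with*
$$E_R|h_R(Rx)-u(x)|\le C\,\mathcal S_k(u)\|x\|^p\quad\text{for all }x\in\mathbb R^d.\tag{3}$$

*Proof* By Lemmas 2 and 3, it suffices to prove (3) for a non-constant component $u(x)=\|x\|^{2i}H(x)$, with $H$ of degree $m$. Take
$$h_R(y)=\|y\|^{2i}H(R^Ty).$$
By homogeneity we may assume $\|x\|=1$. Put $s=\|Gx\|$. Since $Gx$ is independent of $G(I-xx^T)$, we can write, with $\xi$ independent of $s$,
$$R^TRx=ax+b\xi,\qquad a=\frac{s^2-s\langle\xi,x\rangle}{k},\qquad b=\frac sk.\tag{4}$$
Let $w=s^2/k$. For each fixed $r$, the variables $w-1$, $a-1$ and $b$ have $L^r$ norms of order at most $k^{-1/2}$. Taylor's formula and homogeneity give
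$$h_R(Rx)-u(x)=(w^ia^m-1)H(x)+\sum_{j=1}^m\frac{w^ia^{m-j}b^j}{j!}\nabla^jH(x)[\xi^j].$$
Each $\nabla^jH(x)$ is trace-free. By Cauchy–Schwarz and (F3) of Appendix 4,
$$E_R|h_R(Rx)-u(x)|\le Ck^{-1/2}|H(x)|+C\sum_{j=1}^mk^{-j/2}\|\nabla^jH(x)\|.\tag{5}$$

It remains to pass from $H$ to $u$. Euler's identity gives $|H(x)|\le\|\nabla u(x)\|$. Modulo multiples of $\|z\|^2$, we have
$$u(x+z)\equiv(1+2\langle x,z\rangle)^iH(x+z).$$
Comparing the trace-free parts of degree $j$ in $z$ yields
$$\|\nabla^jH(x)\|\le\|(\nabla^ju(x))^\circ\|+C\sum_{l=0}^{j-1}\|\nabla^lH(x)\|.$$
By induction, $\|\nabla^jH(x)\|\le C\sum_{l=1}^j\|(\nabla^lu(x))^\circ\|$. Substituting into (5) proves (3). □

Frobenius norms of derivatives play a similar role in the estimation of functionals in Gaussian white noise (Ibragimov et al., 1987). Equation (4) explains the resemblance. The difference is that an RP also reveals the norm of its input approximately, which removes the traces.

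### 2.2 Learning with compressive ERM

**Corollary 5** *Let $X\in B$ and $Y\in\{-1,1\}$. Define the risk $\mathcal L(f)=E\varphi(Yf(X))$, where $\varphi:\mathbb R\to[0,1]$ is monotone and $L$-Lipschitz. An empirical risk minimiser $\hat h_R\in\mathcal P_q$, trained on $N$ independent projected examples, satisfies*
$$E\,\mathcal L(\hat h_R\circ R)\le\inf_f\{\mathcal L(f)+CL\,\mathcal K_k^q(f)\}+C\sqrt{k^q/N}.$$

*Proof* Fix $R$. The loss class is a monotone image of a vector space of dimension at most $\binom{k+q}{q}$, which bounds its pseudo-dimension. By Haussler (1995) and Dudley's integral, the expected excess risk within this class is at most $C\sqrt{k^q/N}$. The best risk in the class is at most $\mathcal L(f)+L\inf_hE_X|h(RX)-f(X)|$. Average over $R$ and apply Theorem 4. □

### 2.3 Tightness for every target

Our main result is that Theorem 4 misses no benign trait.

**Theorem 6** (Lower bound) *For all $k\le d/2$, finite $q$ and continuous $f$,*
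$$D_k^q(f)\ge c\,\mathcal K_k^q(f).$$
*Hence $D_k^q(f)\asymp\mathcal K_k^q(f)$, uniformly in $f$, $k$ and $d$.*

The proof is in Appendix 2. It averages the decoders over a suitable set of projections, and shows that the resulting polynomial has small sensitivity. Some restriction on $k$ is necessary, since polynomials of degree $q$ have zero distortion when $k=d$.

In approximation theory, $\mathcal K_k^q$ is called a $K$-functional, and Theorem 6 has the form of a strong converse inequality (Ditzian & Ivanov, 1993). Other recent work treats different questions. Sao (2026) quantifies the geometry retained by an RP in Gaussian models, and Zhang and Kileel (2025) study sketches that preserve norms on polynomial images.

## 3 The benign traits of particular models

We now evaluate the distortion in specific models, including lower bounds against unrestricted decoders. Throughout this section $k\le d/2$. The proofs are in Appendix 3.

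### 3.1 Quadratic models

For symmetric $A$, let $f_A(x)=x^TAx$. Write $\|A\|_{[n]}$ for the Euclidean norm of its $\min\{n,d\}$ largest singular values, and define
$$\kappa_k(A)=\frac{\|A\|_{\rm op}}{\sqrt k}+\min_{t\in\mathbb R}\frac{\|A-tI\|_{[k^2]}}{k}.$$

**Proposition 7** *For every symmetric $A$,*
$$D_k^2(f_A)\asymp D_k^\infty(f_A)\asymp\kappa_k(A).$$
*For any distribution on $\mathbb R^d$, the distortion with quadratic forms as decoders is at most $C\,\mathrm{Tr}(\Sigma)\kappa_k(A)$.*

The last statement strengthens the nuclear norm bound under the same assumptions. To compare the two, let $\|A\|_{S_r}$ be the $\ell_r$ norm of the singular values, so that $\|A\|_*=\|A\|_{S_1}$.

**Corollary 8** *We have $\kappa_k(A)\le2\|A\|_{S_4}/\sqrt k$. If $d\ge2k^2$ and $1\le r\le\infty$, then*
$$\sup_{\|A\|_{S_r}\le1}D_k^2(f_A)\asymp k^{-\min\{1/2,\,2/r\}}.$$

Thus the worst-case distortion does not distinguish the nuclear norm ball from the much larger Schatten 4-norm ball. The statistical advantages of nuclear norm regularisation (Latorre et al., 2021) are a separate phenomenon from this kind of compressibility.

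The closest earlier results come from quantum information. Following a protocol of Raz (1999), Gosset and Smolin (2019) showed that about $\sqrt d$ random inner products suffice to estimate a bounded quadratic form. Grier et al. (2024) obtained the trade-off $\|A\|_{\rm op}/\sqrt k+\|A\|/k$ for estimation from $k$ copies of a pure state, with a nearly matching lower bound over a class of observables. The mechanism of the quadratic upper bound is therefore theirs. Proposition 7 determines the order for each individual matrix, against every decoder.

### 3.2 Bounded polynomials

Bounded degree alone already permits substantial compression.

**Proposition 9** *For every $p\ge1$, and for both $q=p$ and $q=\infty$,*
$$\sup_{f\in\mathcal P_p,\ \|f\|_\infty\le1}D_k^q(f)\asymp\min\left\{1,\sqrt{d^{p-1}/k^p}\right\}.$$

At any sufficiently small fixed accuracy, the required dimension is thus of order $d^{1-1/p}$. By Corollary 5, compressive ERM then competes with all these polynomials using $O(d^{p-1})$ examples, although they have order $d^p$ coefficients.

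The exponent $1-1/p$ also occurs in the communication complexity of hidden hypermatching (Verbin & Yu, 2011). Our lower bound uses a conditional version of the second moment calculation for spiked tensors (Montanari et al., 2015).

### 3.3 Unrestricted decoders

For quadratics, Proposition 7 justifies using decoders of the same form as the target. For individual cubics this choice can be very costly.

**Proposition 10** *For $f(x)=\sum_{i=1}^dx_i^3$,*
$$D_k^\infty(f)\le C\sqrt{\frac{\log d}{k}},\qquad D_k^3(f)\ge c\min\left\{1,\sqrt{d/k^3}\right\}.$$

Cubic decoders need order $d^{1/3}$ dimensions, whereas $O(\log d)$ suffice in general. The better decoder uses the coordinatewise accuracy of a sketch, as in frequent item estimation (Charikar et al., 2004).

This gap is the largest possible. The reason is that every compressible polynomial has a simple structure, whichever decoder is used.

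**Proposition 11** *For every $f\in\mathcal P_p$ there are a subspace $V$ with $\dim V\le C2^k$, and a polynomial $\bar f\in\mathcal P_p$ depending only on $\|x\|$ and the projection of $x$ onto $V$, such that*
$$\|f-\bar f\|_\infty\le CD_k^\infty(f).$$
*Moreover,*
$$D^p_{2^k}(f)\le CD_k^\infty(f).\tag{6}$$

One cannot replace $2^k$ in (6) by $2^{o(k)}$. Take $d=\lceil e^{\eta k}\rceil$ in Proposition 10, with $\eta$ small and $k$ large. Then $D_k^\infty(f)\le C\sqrt\eta$, while $D_K^3(f)\ge c$ for all $K\le e^{\eta k/3}$.

## 4 Conclusions

We determined the worst-case compressive distortion of every continuous target, for decoders of fixed degree. It is small exactly when the target is uniformly close to a polynomial whose trace-free derivatives have suitably small Frobenius norms. For quadratics this gives an explicit spectral formula, valid for all decoders.

Our constants are not optimised in the degree, and the lower bounds concern the least favourable input distribution. For individual targets of degree at least three, a formula for the distortion with unrestricted decoders remains open.

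## Appendix 1 Proofs of Lemmas 2 and 3

*Proof of Lemma 2* The converse follows from Fubini's theorem. For the first claim, consider
$$\Lambda(\mu,h)=E_{X\sim\mu}E_R|h_R(RX)-f(X)|,$$
where $h$ ranges over the convex set of choices in the statement. This is convex in $h$. It is affine and weakly continuous in $\mu$, which ranges over a compact convex set.

For fixed $\mu$, choose for each $R$ the best of the first $n$ permitted polynomials with rational coefficients, and let $n\to\infty$. Dominated convergence gives $\inf_h\Lambda(\mu,h)=D_k^q(f,\mu)$. When $q=\infty$, we use here that polynomials are dense in $L^1$ of a compactly supported measure. The minimax theorem (Fan, 1953) now gives $\inf_h\sup_\mu\Lambda=D_k^q(f)$. □

*Proof of Lemma 3* The homogeneous parts of $u$ are fixed linear combinations of $u(lx/q)$, $0\le l\le q$. We may therefore assume that $u$ is homogeneous, and index its components $u_m$ by harmonic degree.

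Let $U_l$ be the identity on a uniformly random subspace of dimension $\lfloor ld/q\rfloor$, and minus the identity on its complement. For a unit vector $x$, the law of $U_lx$ is invariant under orthogonal maps fixing $x$. By (F4),
$$Eu(U_l\,\cdot)=\sum_m\lambda_{lm}u_m,\qquad\lambda_{lm}=E\,Q_{m,d}(\langle x,U_lx\rangle).$$
As $d\to\infty$, $\langle x,U_lx\rangle\to2l/q-1$ in probability. Hence $(\lambda_{lm})_{0\le l,m\le q}$ tends to an invertible Vandermonde matrix. Its inverse is bounded for $d\ge d_0(q)$, and $\nu(Eu(U_l\,\cdot))\le\nu(u)$ gives the claim.

For $d<d_0(q)$, let $n_m$ and $\chi_m$ be the dimension and character of the harmonic polynomials of degree $m$, as a representation of $O(d)$. These representations are absolutely irreducible and inequivalent. Thus $u_m=n_m\int\chi_m(U)u(U\,\cdot)\,dU$, and $\nu(u_m)\le n_m^2\nu(u)\le C\nu(u)$. □

## Appendix 2 Proof of the lower bound, Theorem 6

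### Projecting a trace-free tensor

**Lemma 12** *Let $k\le d/2$, $r\ge2$, and let $T$ be a trace-free symmetric tensor of order $j$. Then*
$$\left(E\|P^{\otimes j}T\|^r\right)^{1/r}\le C\left(\frac{k+r}{d}\right)^{j/2}\|T\|.$$

*Proof* We use a standard decoupling argument (cf. Kwapień, 1987). Write $G=(G_1+\dots+G_j)/\sqrt j$ with independent standard Gaussian matrices $G_i$. The residuals $G_i-G/\sqrt j$ are jointly Gaussian and independent of $G$, and their cross-covariances are multiples of the identity. In Wick's formula, every pairing of residuals therefore contracts two indices of $T$ and contributes zero. Thus
$$E[(G_1\otimes\dots\otimes G_j)T\mid G]=j^{-j/2}G^{\otimes j}T.$$

For a fixed matrix $S$, the variable $\|G_1S\|^2$ is a weighted sum of $\chi_k^2$ variables with total weight $\|S\|^2$. Minkowski's inequality gives $(E\|G_1S\|^r)^{1/r}\le\sqrt{k+r}\,\|S\|$. Applying this to one index at a time, and then using Jensen's inequality,
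$$(E\|G^{\otimes j}T\|^r)^{1/r}\le\big(j(k+r)\big)^{j/2}\|T\|.$$
Finally, $\|G^{\otimes j}T\|\ge s_{\min}(G)^j\|P^{\otimes j}T\|$. The least singular value $s_{\min}(G)$ is independent of $P$, and has mean at least $\sqrt d/4$ by (F5). The result follows by Jensen's inequality. □

### Bounding the derivatives of the decoders

Let $\varepsilon>D_k^q(f)$, take $h_R$ from Lemma 2, and put
$$F_R(x)=h_R(Rx),\qquad u_0=E_RF_R,\qquad W_R=F_R-u_0.$$
On $B$ we have $E_R|W_R|\le2\varepsilon$. Interpolation along rays (F1) gives $E_R|W_R(z)|\le C\varepsilon(1+\|z\|)^q$ for all $z\in\mathbb R^d$.

Fix $x\in B$ and $1\le j\le q$. The quantity $d^{-j/2}\nabla^jW_R(x)[\xi^j]$ is a fixed linear combination of the values $W_R(x+l\xi/\sqrt d)$, $0\le l\le q$. Taking $\xi$ independent of $R$ and using (F3), we obtain
$$E_R\|\nabla^jW_R(x)\|\le Cd^{j/2}\varepsilon.\tag{7}$$

Let $S=\nabla^ju_0(x)$, and let $S'$ be obtained by applying $I-P$ to its first index. This operation annihilates $\nabla^jF_R(x)$, because $F_R(x)=F_R(Px)$. Hence $\|S'\|\le\|\nabla^jW_R(x)\|$. Also $\|S'\|\le\|S\|$ and $E\|S'\|^2=(1-k/d)\|S\|^2$, so $E\|S'\|\ge\|S\|/2$. With (7), this bounds $\|S\|$, and therefore
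$$E_R\|\nabla^jF_R(x)\|\le Cd^{j/2}\varepsilon.\tag{8}$$

### Averaging over good projections

The average $u_0$ may be dominated by rare projections, so we discard some. By (8) and Markov's inequality, for a suitable constant $C_1$ the event
$$\Omega=\{\|\nabla^lF_R(0)\|\le C_1d^{l/2}\varepsilon\ \text{ for }1\le l\le q\}$$
has probability at least $1/2$. Set $u=E[F_R\mid\Omega]\in\mathcal P_q$. Then $\|f-u\|_\infty\le2\varepsilon$.

Let $Z=\mathbf 1_\Omega\|\nabla^jF_R(x)\|$. The expansion
$$\nabla^jF_R(x)=\sum_{l=j}^q\frac{\nabla^lF_R(0)[(Px)^{l-j}]}{(l-j)!}$$
gives $Z\le Cd^{j/2}\varepsilon(1+\sqrt d\|Px\|)^q$. Lemma 12, applied to the vector $x$, yields $\|Z\|_{L^2}\le Ck^{q/2}d^{j/2}\varepsilon$. Interpolating between this and (8), with weight $2/(k+1)$ on $L^2$, gives
$$\|Z\|_{L^{1+1/k}}\le Ck^{q/(k+1)}d^{j/2}\varepsilon\le Cd^{j/2}\varepsilon.$$

For any trace-free $T$ with $\|T\|=1$, Hölder's inequality and Lemma 12 with $r=k+1$ now give
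$$\langle\nabla^ju(x),T\rangle=E[\langle\nabla^jF_R(x),P^{\otimes j}T\rangle\mid\Omega]\le Cd^{j/2}\varepsilon\,(k/d)^{j/2}=Ck^{j/2}\varepsilon.$$
Taking suprema over $T$ and $x$ shows that $\mathcal S_k(u)\le C\varepsilon$. Hence $\mathcal K_k^q(f)\le C\varepsilon$. □

## Appendix 3 Proofs for Section 3 and of Theorem 1

### A preliminary lemma

**Lemma 13** *If $f\in\mathcal P_p$ and $k\le d/2$, then $\|f-f(0)\|_\infty\le C\sqrt k\,D_k^\infty(f)$.*

*Proof* Restrict $f$ to a $2k$-dimensional subspace containing a maximiser of $|f-f(0)|$. This cannot increase the distortion, so we may assume $d=2k$. Take $\varepsilon>D_k^\infty(f)$ and decoders satisfying (2).

Let $\theta$ be uniform on the unit sphere and independent of $R$, and put $\theta'=(2P-I)\theta$. Then $\theta'$ is also uniform and independent of $R$, while $R\theta'=R\theta$. For $\|x\|\le1/2$ and $0\le t\le1/2$, it follows that
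$$E|f(x+t\theta)-f(x+t\theta')|\le2\varepsilon.$$
Extracting the coefficient of $t$ by (F1) gives $E|\langle(I-P)\nabla f(x),\theta\rangle|\le C\varepsilon$. The left side is at least $c\|\nabla f(x)\|/\sqrt d$. Thus $|f-f(0)|\le C\sqrt k\,\varepsilon$ on $B/2$, and (F1) extends this to $B$. □

### Quadratic models

*Proof of Proposition 7* **Upper bound.** Take $t$ attaining the minimum in $\kappa_k(A)$. Write $A-tI=A_1+A_2$, where $A_1$ retains the $k^2$ eigenvalues of largest modulus. Then $\|A_2\|_{\rm op}\le\|A_1\|/k\le\kappa_k(A)$, and
$$\mathcal S_k(f_{A-A_2})\le\frac{2\|A-A_2\|_{\rm op}}{\sqrt k}+\frac{2\|A_1\|}{k}\le C\kappa_k(A).$$
By (3), there are quadratic forms $h_R$ with $E_R|h_R(Rx)-f_A(x)|\le C\kappa_k(A)\|x\|^2$ for all $x$. This proves both upper bounds.

**Lower bound.** Lemma 13 handles the first term of $\kappa_k(A)$. For the second, let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues, $t$ a median of them, and $n=\min\{k^2,\lfloor d/2\rfloor\}\ge k$. Put $a=(\lambda_i-t)_{i\le n}$. Replacing $A$ by $-A$ if necessary, we have
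$$\|A-tI\|_{[k^2]}^2\le2\|a\|^2.$$
We may assume $a\ne0$, and must show that $\|a\|/k\le CD_k^\infty(f_A)$.

Restrict to the span of the first $n$ and last $n$ eigenvectors. For a small absolute constant $\eta\le1/2$, define
$$b=\frac{\eta n}{k}\frac a{\|a\|},\qquad\bar b=\frac1n\sum_ib_i,\qquad\Gamma=\mathrm{diag}(b_1,\dots,b_n,-\bar b,\dots,-\bar b).$$
Then $0\le\bar b\le\eta$, $\mathrm{Tr}\,\Gamma=0$ and $\|\Gamma\|\le\sqrt2\,\eta n/k$. Consider
$$X_0\sim\mathcal N\Big(0,\frac{I}{32n}\Big),\qquad X_1\sim\mathcal N\Big(0,\frac{I+\Gamma}{32n}\Big).$$

Given $R$, the Kullback–Leibler divergence of $RX_1$ from $RX_0$ is at most $\|P\Gamma P\|^2/2$, since $s-\log(1+s)\le s^2$ for $s\ge-1/2$. Lemma 12, in dimension $2n$, gives $E\|P\Gamma P\|\le C\eta$. By (F6), we can fix $\eta$ so that $(R,RX_0)$ and $(R,RX_1)$ are within total variation distance $1/2$.

The means $m_i=Ef_A(X_i)$ satisfy
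$$\Delta:=m_1-m_0=\frac{\mathrm{Tr}((A-tI)\Gamma)}{32n}\ge\frac{\eta\|a\|}{32k}.$$
Each $f_A(X_i)$ has standard deviation $\sqrt2\|A\,\mathrm{Cov}(X_i)\|\le\|A\|_{\rm op}/\sqrt k$. If $\Delta<16\|A\|_{\rm op}/\sqrt k$, Lemma 13 finishes the proof.

Otherwise, Chebyshev's inequality gives $\Pr(|f_A(X_i)-m_i|>\Delta/4)\le1/16$. Also $\Pr(X_i\notin B)\le E\|X_i\|^2=1/16$. Take $\varepsilon>D_k^\infty(f_A)$ and decoders satisfying (2). The test that selects the mean nearer to $h_R(RX)$ errs with probability at most $1/8+4\varepsilon/\Delta$ under each hypothesis. By (F6) these errors sum to at least $1/2$, so $\varepsilon\ge\Delta/32$. □

*Proof of Corollary 8* Hölder's inequality gives $\|A\|_{[k^2]}/k\le k^{-2/r}\|A\|_{S_r}$ for $r\ge2$. Together with the monotonicity of Schatten norms, this proves the upper bounds. For the lower bounds, apply Proposition 7 to a rank one projector, and to $k^{-2/r}$ times a projector of rank $k^2$. □

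*Proof of Theorem 1* By (4),
$$E[R^TRxx^TR^TR]=(1+1/k)xx^T+I/k.$$
The bias in the first statement is therefore at least $\mathrm{Tr}(A)/k\ge1$. For the second, $\min_t\|A-tI\|_{[k^2]}\asymp\min\{k,\sqrt d\}$, and Proposition 7 applies. □

### Bounded polynomials

*Proof of Proposition 9* By (F1) and (F2), $\|\nabla^jf(x)\|\le Cd^{(j-1)/2}$ on $B$. The choices $u=f$ and $u=0$ in Theorem 4 give the upper bound.

For the lower bound, let $\varepsilon$ exceed the supremum with $q=\infty$. Lemma 13, applied to $f(x)=x_1$, gives $\varepsilon\ge c/\sqrt k$. This settles $p=1$. For $p\ge2$, put
$$\lambda^2=\eta\min\{d,(d/k)^p\},$$
where $\eta=\eta(p)\le1$ is chosen below. We must show that $\varepsilon\ge c\lambda/\sqrt d$. The preceding bound allows us to assume $\lambda\ge16$.

Let $X$ be uniform on the unit sphere, and let $W\in(\mathbb R^d)^{\otimes p}$ have independent standard Gaussian entries. Take $X,W,R$ independent, and set
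$$T_i=W+i\lambda X^{\otimes p}\quad(i=0,1),\qquad f_T(x)=\langle T,x^{\otimes p}\rangle.$$
Since $\|x^{\otimes p}-y^{\otimes p}\|\le p\|x-y\|$ on $B$, the Sudakov–Fernique inequality gives $E\|f_{T_i}\|_\infty\le C\sqrt d$.

Lemma 2 supplies decoders $h_{T,R}$ with pointwise expected error at most $\varepsilon\|f_T\|_\infty$. They can be chosen measurably in $T$ by using a fine finite net of the unit ball of $\mathcal P_p$. As $f_{T_i}(X)-i\lambda$ is standard normal,
$$E|h_{T_i,R}(RX)-i\lambda|\le C\varepsilon\sqrt d+1.$$
Thresholding at $\lambda/2$ gives a test for $i$, based on $(R,PX,T_i)$, whose errors sum to at most $4(C\varepsilon\sqrt d+1)/\lambda$.

We next show that no such test is accurate. Condition on $(R,PX)$. With probability at least $3/4$ we have $\|PX\|^2\le4k/d$. In that case, two conditionally independent copies $X,X'$ satisfy
$$|\langle X,X'\rangle|\le4k/d+|\rho|,$$
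where $\rho$ is a coordinate of a uniform unit vector in dimension $d-k$. By (F6), the conditional $\chi^2$ divergence of $T_1$ from $T_0$ obeys
$$1+\chi^2=Ee^{\lambda^2\langle X,X'\rangle^p}\le e^{8^p\eta}\,Ee^{2^p\eta d\rho^2}\le e^{8^p\eta}(1-2^{p+2}\eta)^{-1/2}.$$
The last step uses $d\le2(d-k)$ and the fact that the moments of $(d-k)\rho^2$ are at most those of a $\chi_1^2$ variable.

Choose $\eta$ so that $\chi^2\le1/4$. The unconditional total variation distance is then at most $1/4+1/4$. Consequently $4(C\varepsilon\sqrt d+1)/\lambda\ge1/2$, which proves the claim because $\lambda\ge16$. □

### Unrestricted decoders

*Proof of Proposition 10* On $B$, the gradient of $f$ has $\ell_1$ norm at most $3$. Hence $f$ extends to a function $\tilde f$ on $\mathbb R^d$ that is $3$-Lipschitz in the maximum norm. Take $h_R(y)=\tilde f(R^Ty)$. By (4),
$$E\max_i|(R^TRx-x)_i|\le C\sqrt{(\log d)/k}\qquad(x\in B),$$
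which proves the upper bound.

For the lower bound, the harmonic cubic component of $f$ is
$$f(x)-\frac3{d+2}\|x\|^2\sum_ix_i.$$
It is at least $1/4$ at every basis vector $e_i$. Let $u\in\mathcal P_3$ have harmonic cubic component $S[x^3]$, so that $(\nabla^3u)^\circ=6S$. By Lemma 3, either $\|f-u\|_\infty\ge c$, or $S[e_i^3]\ge1/8$ for all $i$. In the second case $\|S\|\ge\sqrt d/8$, so $\mathcal S_k(u)\ge c\sqrt{d/k^3}$. Apply Theorem 6. □

*Proof of Proposition 11* We first find a subspace for each non-constant component $u=\|x\|^{2i}H$ of $f$. Let $\varepsilon>D_k^\infty(u)$ and $M=\|u\|_\infty$. Lemma 13 gives $M\le C\sqrt k\,\varepsilon$. Take decoders satisfying (2) for $u$ and clip them to $[-M,M]$, which preserves (2).

**Smoothing.** For a unit vector $\theta$, with $\xi$ independent of $R$, put
$$X=\frac\theta{32}+\frac\xi{4\sqrt d},\qquad\Omega=\{s_{\min}(G)\ge\sqrt d/4\},\qquad g(\theta)=E[\mathbf 1_\Omega h_R(RX)].$$
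If $H$ has degree $m$, the Laplacian of $\|x\|^{2i}H$ is $2i(2i+2m+d-2)\|x\|^{2i-2}H$. Expanding the Gaussian average in powers of the Laplacian gives $Eu(X)=\beta H(\theta)$, where $\beta\ge32^{-p}$ does not depend on $\theta$.

By (F5) and Gaussian concentration, $\Omega^c$ and $\{X\notin B\}$ have probability at most $e^{-cd}$. Using (2) and Cauchy–Schwarz,
$$|g(\theta)-\beta H(\theta)|\le\varepsilon+CMe^{-cd}\le C\varepsilon.\tag{9}$$

**A tensor expansion.** Given $G$ in $\Omega$, the noise $G\xi/(4\sqrt d)$ has covariance at least $I_k/256$. Thus $GX$ has the law of $(G\theta+2\zeta)/32$, where $\zeta\sim\mathcal N(0,I_k)$, plus further noise whose law depends only on $G$. Averaging out the latter gives
$$g(\theta)=E\,\Phi(G,Y),\qquad Y=(G\theta+2\zeta)/\sqrt5,$$
where $|\Phi|\le M$ and $\Phi$ does not depend on $\theta$.

Let $L_\theta$ be the density of $(G,Y)$ relative to an independent standard Gaussian pair. Then $g(\theta)=\langle\Phi,L_\theta\rangle$ in $L^2$ of that pair. Mehler's formula (F7), applied to each row, gives
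$$\langle L_\theta,L_{\theta'}\rangle=(1-\langle\theta,\theta'\rangle/5)^{-k}=\sum_{n\ge0}a_n\langle\theta,\theta'\rangle^n.$$
Here $a_n>0$, and differentiation shows that $\sum_nn^2a_n\le k^2(5/4)^k$.

The map $L_\theta\mapsto(\sqrt{a_n}\,\theta^{\otimes n})_n$ preserves inner products, so it extends to an isometry of closed linear spans. Hence there are symmetric tensors $T_n$ with
$$g(\theta)=\sum_n\sqrt{a_n}\,T_n[\theta^n],\qquad\sum_n\|T_n\|^2\le M^2.$$

**Choosing the subspace.** The positive semidefinite form $Q(z)=\sum_{n\ge1}\|T_n[z]\|^2$ has trace at most $M^2$. Telescoping and Cauchy–Schwarz give
$$|g(\theta)-g(\theta')|\le\sum_{n\ge1}n\sqrt{a_n}\,\|T_n[\theta-\theta']\|\le k(5/4)^{k/2}Q(\theta-\theta')^{1/2}.$$
Let $V_u$ be spanned by the leading $\min\{2^k,d\}$ eigenvectors of $Q$. If $\theta-\theta'\perp V_u$, then $Q(\theta-\theta')\le4M^22^{-k}$, so
$$|g(\theta)-g(\theta')|\le Ck^{3/2}(5/8)^{k/2}\varepsilon\le C\varepsilon.$$
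By (9) and homogeneity, $\|u-u(U\,\cdot)\|_\infty\le C\varepsilon$ for every orthogonal $U$ fixing $V_u$ pointwise.

Take $\varepsilon=2D_k^\infty(u)$, which is positive by Lemma 13. Let $V$ be the sum of the spaces $V_u$, and let $\bar f$ be the average of $f(U\,\cdot)$ over orthogonal maps fixing $V$ pointwise. Lemma 3, with $\nu=D_k^\infty$, gives the first assertion.

**Returning to polynomial decoders.** Put $M_0=\|f-f(0)\|_\infty$. Fix $x\in B$ and $1\le j\le p$, and let $W=V+\mathbb Rx$. The form $\phi(z)=\nabla^j\bar f(x)[z^j]$ is bounded by $CM_0$ on $B$, and is invariant under orthogonal maps of $W^\perp$. We claim that
$$\|(\nabla^j\bar f(x))^\circ\|\le CM_0(\dim W)^{(j-1)/2}.\tag{10}$$

If $W=\mathbb R^d$, this is (F2). Otherwise $\phi(z)=\psi(z_W,\|z\|^2)$ for a polynomial $\psi$, where $z_W$ is the projection of $z$ onto $W$. For $w\in W\cap B$ and $t\in[1,2]$ we have $|\psi(w,t)|\le CM_0$, so (F1) gives $|\psi(w,0)|\le CM_0$. The form $\psi(z_W,0)$ differs from $\phi$ by a multiple of $\|z\|^2$, and so has the same trace-free part. Applying (F2) within $W$ proves (10).

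Since $\dim W\le C2^k$, (10) and Lemma 13 give
$$\mathcal S_{2^k}(\bar f)\le C2^{-k/2}M_0\le CD_k^\infty(f).$$
Theorem 4, with $u=\bar f$, proves (6). □

## Appendix 4 Standard facts

For (F3) and (F7) see Janson (1997), for (F4) Atkinson and Han (2012), for (F5) Davidson and Szarek (2001), and for the inequalities in (F6) Tsybakov (2009).

**(F1) Interpolation.** The coefficients of a univariate polynomial of degree at most $q$ are fixed linear combinations of its values at any $q+1$ fixed distinct nodes. In particular, $u\in\mathcal P_q$ satisfies $|u(z)|\le C(1+\|z\|)^q\|u\|_\infty$ everywhere, and $|\nabla^ju(x)[z^j]|\le C\|u\|_\infty$ for $x,z\in B$.

**(F2) Tensor norms.** A symmetric tensor of order $j\ge1$ on $\mathbb R^n$ satisfies $\|S\|\le Cn^{(j-1)/2}\sup_{\|z\|\le1}|S[z^j]|$. This follows by polarisation and summation over $j-1$ indices.

**(F3) Gaussian polynomials.** For symmetric $S$ of order $j$, we have $E(S[\xi^j])^2\ge j!\|S\|^2$, with equality if $S$ is trace-free. Also $\|u(\xi)\|_{L^2}\le C\|u(\xi)\|_{L^1}$ for $u\in\mathcal P_q$.

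**(F4) Harmonic polynomials.** The form $S[z^j]$ is harmonic exactly when $S=S^\circ$, and is divisible by $\|z\|^2$ exactly when $S^\circ=0$. If $H$ is harmonic and homogeneous of degree $m$, and $\|x\|=1$, its average over unit vectors $y$ with $\langle x,y\rangle=t$ is $Q_{m,d}(t)H(x)$. Here $Q_{m,d}$ is the normalised Gegenbauer polynomial, which tends to $t^m$ uniformly on $[-1,1]$ as $d\to\infty$.

**(F5) Singular values.** For $k\le d$, we have $Es_{\min}(G)\ge\sqrt d-\sqrt k$ and $\Pr(s_{\min}(G)\le\sqrt d-\sqrt k-t)\le e^{-t^2/2}$ for $t\ge0$.

**(F6) Testing.** The two error probabilities of any test sum to at least $1-\mathrm{TV}$, and $\mathrm{TV}\le\min\{\sqrt{\mathrm{KL}/2},\sqrt{\chi^2}/2\}$. If $Z$ is bounded and independent of a standard Gaussian $W$, direct integration gives $1+\chi^2(W+Z\,\|\,W)=Ee^{\langle Z,Z'\rangle}$, where $Z'$ is an independent copy of $Z$.

**(F7) Mehler's formula.** Two standard normals with correlation $|\rho|<1$ have density $\sum_n\rho^n\mathrm h_n(s)\mathrm h_n(t)$ relative to an independent pair, where the $\mathrm h_n$ are the orthonormal Hermite polynomials. For unit vectors $\theta,\theta'$, we have $E\,\mathrm h_n(\langle\xi,\theta\rangle)\mathrm h_n(\langle\xi,\theta'\rangle)=\langle\theta,\theta'\rangle^n$.
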